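# Intrusion Tolerance for Replicated Systems through Feedback Control of Quorums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrusion-tolerant systems such as TOLERANCE estimate from alerts how likely each replica is to be compromised, yet they give every replica one vote. We ask how available such a system can be if the estimates also control its quorums. We assume $N$ replicas that are compromised independently with probability $p$ per step, a known alert model, no crashes, and recoveries and reconfigurations that complete between steps. The protocol tolerates a fraction of faults below $1/c$.

For recovery frequency $r\ge4p$, we prove that the optimal unavailability is $(p/(h+r))^{N/c}$, up to a universal factor per replica and rounding of the exponent. Here $h$ is the squared Hellinger distance between the alert distributions. For a fixed system with $p\to0$ and $r=p^{1-o(1)}$, we find the exact asymptotics. With tolerance threshold $f\ge1$, equal votes and threshold recovery give unavailability of order $(p\ln\frac1p)^{f+1}$. If $N=cf+1$, quorum control divides it by $(f+1)!$. With one more replica, it removes all logarithmic factors while still tolerating any $f$ compromised replicas. Both optima are reached without changing the recovery controllers, and our lower bounds cover all centralized strategies.

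## I. Introduction

Services that must stay correct under attack are usually replicated. A consensus protocol masks up to $f$ compromised replicas, and a recovery mechanism tries to keep their number within this limit. Early systems recovered replicas on a timer [2]. The TOLERANCE architecture of Hammar and Stadler [1] adds feedback: each node converts intrusion alerts into a *belief*, the probability that it is compromised. Node controllers use the beliefs to trigger recoveries, and a system controller uses them to add nodes.

The beliefs never reach the consensus protocol. A node just below its recovery threshold has the same vote as a node that raises no suspicion. Since recovery is costly, the threshold must be high, and a compromised node keeps its vote while the evidence accumulates. Quorums could be changed on much weaker evidence.

In this paper, we ask: *what is the best availability achievable when the beliefs also control the quorums?* Optimal majority-type quorums for given failure probabilities are well understood [7], [8]. Here, however, the probabilities come from noisy alerts and depend on the recovery decisions, so quorums and recoveries must be analyzed together.

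For the model of §IV, our contributions are:

1. We determine the optimal unavailability up to a universal factor per node and rounding of the exponent, for every system size, alert model, and recovery budget $r\ge4p$ (Thms. 1–2).
2. We find its exact asymptotics when intrusions and recoveries are rare. The gain over equal votes is $(f+1)!$ with the minimal number of nodes, and of order $\ln^{f+1}(1/p)$ with one spare node (Thm. 3).
3. We show that, with fixed quorums, no recovery strategy of frequency polynomially small in $p$ removes the logarithms (Prop. 1). When $c$ divides $N$, periodic recovery with weighted votes does (Cor. 1).

## II. The Quorum Control Use Case

A fixed set of nodes provides a replicated service. As in [1], an attacker can take over service replicas, but not the controllers or the intrusion detectors. A compromised replica stays compromised until it is recovered.

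We give the system controller one new action: before each time-step, it announces the quorums for that step. As in the recovery problem of [1], a recovery completes before the next step and parallel recoveries are not restricted. We assume that a change of quorums also completes between steps. We study intrusions only, so the crash and software-update probabilities of [1] are zero.

## III. Background on Quorum Systems

Let $\mathcal N=\{1,\dots,N\}$ and let $c\ge2$ be an integer. A *fault structure* is a family $\mathcal B$ of subsets of $\mathcal N$ that is closed under taking subsets and in which no $c$ members, not necessarily distinct, cover $\mathcal N$. Its members are the sets of compromised nodes that the system tolerates. Their complements are the quorums.

For $c=2$, any two quorums intersect. This corresponds to the hybrid failure model of TOLERANCE and MinBFT [4]. For $c=3$, we obtain the standard condition for Byzantine failures [5], [6]. We write
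$$f\triangleq\lfloor (N-1)/c\rfloor,\qquad m\triangleq f+1=\lceil N/c\rceil .$$
We refer to the structure $\{B:|B|\le f\}$ as *equal votes*.

We call the service *available* when the set of compromised nodes belongs to the current fault structure. For equal votes, this is the availability metric of [1, §III-C].

## IV. Formalizing Quorum Control As a Constrained Control Problem

### A. The Local Level: Intrusions, Alerts, and Recovery

A healthy node emits observations with distribution $Z_0$, and a compromised node with distribution $Z_1\neq Z_0$. Both have full support on a finite set. We define $\ell\triangleq Z_1/Z_0$ and
$$\rho\triangleq\sum_o\sqrt{Z_0(o)Z_1(o)},\qquad h\triangleq1-\rho,\qquad D\triangleq\sum_oZ_1(o)\ln\ell(o).$$
The intrusion probability is $p\in(0,\frac14]$, and $L\triangleq\ln(1/p)$.

Let $\xi_{i,t}\sim\mathrm{Bernoulli}(p)$, $O^0_{i,t}\sim Z_0$, and $O^1_{i,t}\sim Z_1$ all be independent. The state $S_{i,t}$ is $1$ if node $i$ is compromised, and the action $A_{i,t}$ is $1$ if it is recovered. Starting from $S_{i,0}=A_{i,0}=0$, states and observations follow
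$$S_{i,t}=\max\{(1-A_{i,t-1})S_{i,t-1},\,\xi_{i,t}\},\qquad O_{i,t}=O^{S_{i,t}}_{i,t}.\tag{1}$$
The compromised set is $C_t\triangleq\{i:S_{i,t}=1\}$.

The history $H_t$ consists of all observations up to time $t$ and the controllers' random seeds. A *recovery strategy* selects $A_{i,t}$ as a function of $H_t$. It is *local* if $A_{i,t}$ depends only on $t$, the observations of node $i$, and an independent private seed.

The beliefs before and after the observation at time $t$ are
$$q_{i,t}\triangleq\mathbb P[S_{i,t}=1\mid H_{t-1}],\qquad b_{i,t}\triangleq\mathbb P[S_{i,t}=1\mid H_t].$$
We also use
$$R_{i,t}\triangleq\frac{q_{i,t}}{1-q_{i,t}}\cdot\frac{1-p}{p},\qquad Y_{i,t}\triangleq\ln R_{i,t},\qquad\varphi\triangleq\sup_{i,t}\mathbb P[S_{i,t}=1].$$
We call $Y_{i,t}\ge0$ the *evidence* against node $i$. Bold letters denote vectors over the nodes.

### B. The Global Level: Controlling the Quorums

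A *quorum strategy* selects a fault structure $\mathcal B_t$ as a function of $H_{t-1}$. The unavailability and the recovery frequency are
$$U\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P[C_t\notin\mathcal B_t],\qquad F\triangleq\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i}\mathbb E[A_{i,t}].$$

**Problem 1 (Optimal Quorum Control).** Minimize $U$ over all recovery and quorum strategies, subject to $F\le r$.

We denote the infimum by $U^\star(r)$. The recovery strategy in Prob. 1 need not be local.

## V. Optimal Availability

### A. Bounds for All System Sizes and Alert Models

The *weighted rule* uses the classical log-odds weights [7], [8]:
$$w_{i,t}\triangleq\ln^+\frac{1-q_{i,t}}{q_{i,t}},\qquad\mathcal B_t\triangleq\Big\{B:\sum_{i\in B}w_{i,t}<\frac1c\sum_{i\in\mathcal N}w_{i,t}\Big\},\tag{2}$$
where $\ln^+\triangleq\max\{\ln,0\}$.

**Theorem 1.** *With any local recovery strategy, the weighted rule satisfies*
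$$U\le\big(\varphi+2(6p/h)^{1/c}\big)^N .$$

*Proof.* See Appendix B.

**Theorem 2.** *Let $4p\le r\le1$ and $\sigma\triangleq p/(h+r)$. Then*
$$e^{-N}(\sigma/32)^{\lceil N/c\rceil}\;\le\;U^\star(r)\;\le\;9^N\sigma^{N/c}.$$
*The weighted rule achieves the upper bound if each node is recovered whenever $b_{i,t}\ge\frac12$ and also every $\lceil2/r\rceil$ steps.*

*Proof.* See Appendix C.

Under equal votes, $m$ compromised nodes cause a failure, so slow recovery contributes to $U$ through $\varphi^m$. In Thm. 1 it contributes through $\varphi^N$. Theorem 2 shows that the other term in Thm. 1 is unavoidable when $r\le h$.

Theorem 2 also identifies $h$ as the relevant measure of a detector. The Kullback–Leibler divergence, which [1] uses to rank metrics, cannot play this role: one rare observation with an extreme likelihood ratio makes it arbitrarily large while $h$ stays close to $0$.

### B. Exact Asymptotics for Rare Intrusions

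We now fix $N,c,Z_0,Z_1$ with $f\ge1$ and let $p\to0$. We also fix $\alpha\in(0,1)$. A local recovery strategy is *responsive* if it recovers node $i$ whenever $b_{i,t}\ge\alpha$, and possibly at other times. This class includes the threshold strategies of [1], with or without periodic recoveries, provided their thresholds are at most $\alpha$.

**Without a spare node ($N=cf+1$).** Let $M$ consist of the $m$ nodes with the largest evidence, and let $\epsilon>0$. The *switching rule* uses equal votes unless $\sum_{i\in M}Y_{i,t}>(1+\epsilon)L$. In that case it uses
$$\mathcal B_t=\{M\}\cup\{B:|B|=f,\ B\cap M\ne\emptyset\}\cup\{B:|B|<f\}.\tag{3}$$
This is a fault structure. Any $c$ members other than $M$ cover at most $cf$ nodes. Moreover, $(c-1)f$ nodes lie outside $M$, and each member contains at most $f-1$ of them.

**With a spare node ($N\ge cf+2$).** For $\mathbf y\in[1,\infty)^N$, define
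$$\Psi(\mathbf y)\triangleq\min_{\mathcal B}\sum_{B\notin\mathcal B,\ |B|=m}\ \prod_{i\in B}y_i,\tag{4}$$
where $\mathcal B$ ranges over the fault structures that contain all sets of size $f$. The *spare rule* selects a minimizer for $\mathbf y=\mathbf R_t$. The simpler *benching rule* removes the vote of a node $j$ with the largest evidence, i.e., $\mathcal B_t=\{B:|B\setminus\{j\}|\le f\}$.

Let $\mathbf X$ consist of $N$ independent copies of
$$X\triangleq1+\ell(O_1)+\ell(O_1)\ell(O_2)+\cdots,\qquad O_1,O_2,\ldots\ \text{i.i.d. with law }Z_0,$$
and let $\kappa\triangleq\mathbb E[\Psi(\mathbf X)]$.

**Theorem 3.** *Let $r=r(p)\ge2p$ satisfy $\ln r/\ln p\to1$ as $p\to0$.*

*(a) With equal votes, every responsive strategy with $F\le r$ has*
$$U\sim\binom Nm\Big(\frac{pL}{D}\Big)^m.$$

*(b) If $N=cf+1$, then*
$$U^\star(r)\sim\frac1{(f+1)!}\binom Nm\Big(\frac{pL}{D}\Big)^m.$$

*(c) If $N\ge cf+2$, then $1\le\kappa<\infty$ and*
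$$U^\star(r)\sim\kappa\,p^m.$$

*Every responsive strategy with $F\le r$ attains (b) with the switching rule, when $\epsilon\to0$ slowly enough, and attains (c) with the spare rule. In case (c), the benching rule gives $U=O(p^m)$.*

*Proof.* See Appendix E.

For $c=2$ and $N=2m$, the minimizer in (4) tolerates one set from each complementary pair of $m$-sets. Hence
$$\kappa=\binom{2m-1}{m}\,\mathbb E\big[\min\{X_1\cdots X_m,\ X_{m+1}\cdots X_{2m}\}\big].$$

Theorem 3 has a geometric explanation. Consider $m$ concurrent intrusions with ages $a_1,\dots,a_m$. The evidence against each compromised node grows at rate $D$.

- With equal votes, the system is down until the evidence against one node reaches $L$. The harmful ages fill the cube $\max_ia_i\le L/D$.
- With the switching rule, it is down until the *total* evidence reaches $L$. The harmful ages fill the simplex $\sum_ia_i\le L/D$.
- With a spare node, it is down only until the compromised nodes look worse than the healthy ones. This time does not grow as $p\to0$.

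The last effect cannot be obtained from infrequent recoveries alone.

**Proposition 1.** *Let $\gamma\in(0,1]$. With a fixed fault structure, every recovery strategy with $F\le p^\gamma$, local or not, has $U\ge(1-o(1))(\gamma pL/D)^m/m!$.*

*Proof.* See Appendix F.

**Corollary 1.** *Let $N=cm$ with $m\ge2$, and recover each node every $\Delta=\lfloor p^{1/c-1}h^{-1/c}\rfloor$ steps, ignoring the alerts. Equal votes then give $U=\Theta(p^{m/c})$, whereas the weighted rule gives $U\le6^N(p/h)^m$. Every strategy with a fixed fault structure and $F\le1/\Delta$ has $U=\Omega(p^mL^m)$.*

*Proof.* See Appendix F.

### C. Discussion of the Results

The main findings are as follows.

(i) A spare node removes the detection delay $L/D$ from the leading term of the unavailability. TOLERANCE already provisions $2f+1+k$ nodes to allow $k$ parallel recoveries, and $k=1$ corresponds to Thm. 3(c).

(ii) This gain preserves the worst-case guarantee. The spare and benching rules tolerate every set of $f$ nodes, whatever the alerts show. The switching rule always tolerates $f-1$ nodes.

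(iii) In the setting of Cor. 1, using the alerts only for voting is asymptotically better than any way of using them only for recovery.

The results have three limitations. First, the weighted rule has no worst-case guarantee against an attacker who departs from the alert model. Second, we do not charge for reconfigurations, and the weighted, spare, and benching rules may reconfigure often. Third, Thm. 3 is a limit in $\ln(1/p)$, so the gains at moderate $p$ may be considerably smaller. We have not evaluated the rules on a testbed.

## VI. Related Work

### A. Intrusion-Tolerant Systems and Quorums

Our node model is that of Hammar and Stadler [1]. Hammar and Li [3] extend recovery control to dependent failures using multiagent rollout. Both works judge service disruption by comparing the number of faulty nodes with $f$.

The closest results on quorums are by Spasojevic and Berman [7] and Amir and Wool [8]. They characterize the most available quorum system for $c=2$ and given independent failure probabilities. This solves a single step of our problem once the beliefs are known. Our results concern the long-run value, optimized over the recovery strategies that shape those beliefs. Dynamic voting [9], [10] reassigns votes after observed failures, and AWARE [11] adapts weights to reduce latency.

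Frank et al. [12] advocate consensus protocols that account for unequal and time-varying fault probabilities. Ben-David et al. [13] and Dallot et al. [14] study the running time and resilience of Byzantine agreement with predictions of who is faulty. In those two works, the predictions are an input to one instance of agreement. We are not aware of earlier matching bounds on availability when quorums and recoveries are driven by noisy observations.

### B. Quickest Change Detection

The statistic $R_{i,t}$ is due to Shiryaev [15]. The delay $L/D$ behind Thm. 3(a) is classical [16], [17], and we include that part as a baseline. Our window argument for lower bounds is in the spirit of Lai [16]. Summing local statistics, as the switching rule does, was proposed by Mei [18] for detecting one change that affects several streams. In our problem the streams change independently and repeatedly, and the cost arises from rare overlaps of these changes.

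## VII. Conclusion and Future Work

We have studied the use of intrusion beliefs to select quorums, assuming independent intrusions, a known alert model, and free reconfiguration. The optimal unavailability is governed by $p/(h+r)$. For rare intrusions and recoveries, quorum control gains a factor $(f+1)!$ with the minimal number of nodes and removes all logarithmic factors with one more. Natural next steps are to charge for reconfigurations and to allow crashes, dependent intrusions, and a varying replication factor.

## Appendix A. Belief Computation

Given $H_{t-1}$, the states $S_{1,t},\dots,S_{N,t}$ are independent under every strategy. This follows by induction: the likelihood of the observations factors over the nodes, the actions are determined by the history, and (1) acts on each node separately. Hence
$$\mathbb P[C_t=B\mid H_{t-1}]=P_{\mathbf q_t}(B),\qquad P_{\mathbf q}(B)\triangleq\prod_{i\in B}q_i\prod_{i\notin B}(1-q_i).$$

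We drop the index $i$ when discussing one node. Given $H_{t-1}$, the observation $O_t$ has law $\mu_t\triangleq q_tZ_1+(1-q_t)Z_0$. Bayes' rule gives
$$b_t=\frac{q_tZ_1(O_t)}{\mu_t(O_t)},\qquad q_{t+1}=p+(1-p)(1-A_t)b_t,\tag{5}$$
or equivalently
$$R_1=1,\qquad R_{t+1}=1+(1-A_t)R_t\frac{\ell(O_t)}{1-p}.\tag{6}$$
In particular, $q_t\ge p$.

We use two facts about fault structures.

- **(F1)** Every fault structure omits a set of size $m$, because $c$ such sets cover $\mathcal N$.
- **(F2)** If $B\notin\mathcal B$, then the failure probability under $P_{\mathbf q}$ is at least $\prod_{i\in B}q_i$, because no superset of $B$ is in $\mathcal B$.

## Appendix B. Proof of Theorem 1

**Lemma 1.** *Under any local recovery strategy, $\beta_t\triangleq\mathbb E\sqrt{q_t(1-q_t)}$ satisfies $\beta_t^2\le6p/h$ for all $t$.*

*Proof.* Let $n=\lceil1/h\rceil$, so that $n\le2/h$ and $\rho^n\le e^{-1}$. For $t\le n$, we have $\beta_t\le\sqrt{\mathbb E q_t}\le\sqrt{np}$.

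Let $t>n$. For $t-n\le s\le t$, define
$$v_s\triangleq\mathbb P[S_{t-n}=1,\ A_{t-n}=\dots=A_{s-1}=0\mid H_{s-1}].$$
Then $v_{t-n}=q_{t-n}$ and $v_{s+1}=(1-A_s)v_sZ_1(O_s)/\mu_s(O_s)$. When $A_s=0$, (5) gives $1-q_{s+1}\le(1-q_s)Z_0(O_s)/\mu_s(O_s)$. Therefore
$$\mathbb E\big[\sqrt{v_{s+1}(1-q_{s+1})}\,\big|\,H_{s-1}\big]\le\rho\sqrt{v_s(1-q_s)}.$$

Next, $q_t\ge v_t$. Also $\mathbb E[q_t-v_t]\le np$, since any other way of having $S_t=1$ requires $\xi_s=1$ for some $s\in(t-n,t]$. Consequently,
$$\beta_t\le\mathbb E\sqrt{q_t-v_t}+\mathbb E\sqrt{v_t(1-q_t)}\le\sqrt{np}+\rho^n\beta_{t-n}.$$
By induction, $\beta_t^2\le np/(1-e^{-1})^2\le6p/h$. ∎

Apply Markov's inequality to $\exp\big(\sum_iw_{i,t}(S_{i,t}-1/c)\big)$. For the weighted rule (2), this gives
$$\mathbb P[C_t\notin\mathcal B_t\mid H_{t-1}]\le\prod_ig(q_{i,t}),\qquad g(q)\triangleq\begin{cases}2q^{1/c}(1-q)^{1-1/c}&q\le\frac12,\\1&q>\frac12.\end{cases}\tag{7}$$
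Since $c\ge2$, we have $g(q)\le2(q(1-q))^{1/c}$ for $q\le\frac12$. For $q>\frac12$, we have $(q(1-q))^{1/c}\ge1-q$. Thus $g(q)\le q+2(q(1-q))^{1/c}$ for all $q$.

Jensen's inequality and Lemma 1 yield
$$\mathbb E[g(q_{t})]\le\varphi+2\beta_t^{2/c}\le\varphi+2(6p/h)^{1/c}.$$
Under local recovery the factors in (7) are independent, which proves the theorem. ∎

## Appendix C. Proof of Theorem 2

**Upper bound.** Each recovery of a compromised node ends a distinct intrusion. Hence
$$\sum_{t\le T}\mathbb E[A_tb_t]=\sum_{t\le T}\mathbb E[A_tS_t]\le pT.$$
Recoveries with $b_t\ge\frac12$ therefore have frequency at most $2p$, and $F\le2p+r/2\le r$.

The strategy keeps $q_t\le\frac58$, and on this range $g(q)\le3(q(1-q))^{1/c}$. The periodic recoveries give $\beta_t^2\le\mathbb Eq_t\le p\lceil2/r\rceil\le3p/r$. Together with Lemma 1,
$$\beta_t^2\le\min\{6p/h,\ 3p/r\}\le9\sigma.$$
By (7), $U\le(3(9\sigma)^{1/c})^N\le9^N\sigma^{N/c}$.

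**Lower bound.** Consider any strategy with $F\le r$, and let $\theta\triangleq\sigma/32<\frac12$. We show that the beliefs cannot stay far below $\theta$, using the potential
$$G(q)\triangleq\frac{z(q)}{1+z(q)}\in[0,1),\qquad z(q)\triangleq\sqrt{q/\theta}.$$
We follow one node through the three parts of a time-step.

*Observation.* Write $z=z(q_t)$ and $z'=z(b_t)$, and take expectations given $H_{t-1}$. Then $\mathbb E[z'^2]=z^2$. By concavity of the square root,
$$\mathbb E[z']=z\sum_o\sqrt{Z_1(o)\mu_t(o)}\ge z\big(q_t+(1-q_t)\rho\big)\ge\rho z.$$
Hence $\mathbb E[z'-z]\ge-hz$ and $\mathbb E[(z'-z)^2]\le2hz^2$. From the identity
$$G(b_t)-G(q_t)=\frac{z'-z}{(1+z)^2}-\frac{(z'-z)^2}{(1+z)^2(1+z')},$$
the expected change of $G$ is at least $-h(z+2z^2)/(1+z)^2\ge-2h$.

*Recovery.* Replacing $b_t$ by $y=(1-A_t)b_t$ lowers $G$ by at most $A_t$.

*Intrusion.* Replacing $y$ by $q=q_{t+1}=y+p(1-y)$ never lowers $G$. If $q\le\theta$, then $z(y)\le z(q)\le1$ and $y\le\frac12$, so
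$$G(q)-G(y)=\frac{p(1-y)}{\theta\,(z(q)+z(y))(1+z(q))(1+z(y))}\ge\frac p{16\,\theta z(q)}\ge\frac p{16\theta}\ln\frac\theta q.$$
The last step uses $x\ge2\ln x$.

Now let $\Sigma_t\triangleq\sum_i\ln^+(\theta/q_{i,t})$. Summing the three estimates over nodes and time, and using that $G$ is bounded, we obtain
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[\Sigma_t]\le\frac{16\theta}{p}N(2h+r)\le N.$$
By (F1) and (F2), the conditional failure probability at time $t$ is at least $\theta^me^{-\Sigma_t}$. Jensen's inequality, over both the history and time, gives $U\ge\theta^me^{-N}$. ∎

## Appendix D. Lemmas for Rare Intrusions

Implicit constants may depend on $N,c,Z_0,Z_1,\alpha$, but not on $p$, $t$, or the strategy. A superscript $\circ$ refers to the system that starts healthy and never recovers.

For a class $\mathfrak B$ of fault structures, let
$$u(\mathbf q)\triangleq\min_{\mathcal B\in\mathfrak B}\sum_{B\notin\mathcal B}P_{\mathbf q}(B).$$
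Unless stated otherwise, $\mathfrak B$ contains all fault structures.

**Lemma 2.** *For all $n\ge1$ and $\lambda\ge0$, every strategy with $\mathcal B_t\in\mathfrak B$ satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P[C_t\notin\mathcal B_t]\ \ge\ \mathbb E\big[\min\{u(\mathbf q_n^\circ),\lambda\}\big]-\lambda nNF.$$

*Proof.* Fix $t\ge n$ and let $t_0=t-n$. Condition on the seeds and on all variables $\xi,O^0,O^1$ up to time $t_0$. This determines the set $K$ of nodes that are compromised and not recovered at $t_0$. Condition also on all later variables $\xi,O^0,O^1$ of the nodes in $K$.

Start a comparison system at $t_0$, with all nodes healthy and no recoveries. Its nodes outside $K$ use the same random variables as the real system. Its nodes in $K$ use fresh independent copies. Write $C_n^\circ$ and $\mathbf q^\circ_n$ for its compromised set and beliefs at time $t$.

Let $E$ be the event that the real system performs no recovery at times $t_0+1,\dots,t-1$. Until the first such recovery, the two systems agree outside $K$. Thus $E$, and $\mathcal B_t$ on $E$, are determined by the observations of the comparison system before time $t$. On $E$, the nodes in $K$ remain compromised in the real system, so $C_n^\circ\subseteq C_t$. Therefore
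$$\mathbb P[C_t\notin\mathcal B_t]\ge\mathbb P[E,\ C^\circ_n\notin\mathcal B_t]\ge\mathbb E[\mathbf 1_Eu(\mathbf q_n^\circ)]\ge\mathbb E[\min\{u(\mathbf q_n^\circ),\lambda\}]-\lambda\mathbb P[E^{\mathsf c}].$$
Remove the conditioning, bound $\mathbb P[E^{\mathsf c}]$ by the expected number of recoveries in the window, and average over $t$. ∎

**Evidence against a healthy node.** Let $\bar X_t$ solve (6) with $A_t=0$ and $O_t=O_t^0$. Induction on $t$ shows that
$$R_t\le\bar X_t\quad\text{whenever }(1-A_{t-1})S_{t-1}=0,\tag{8}$$
and in particular whenever $S_t=0$. The variable $\bar X_t$ is stochastically dominated by
$$X^{(p)}\triangleq\sum_{j\ge0}(1-p)^{-j}\ell(O_1)\cdots\ell(O_j),\qquad O_1,O_2,\ldots\ \text{i.i.d. with law }Z_0.$$
For fixed $s\in(0,1)$, strict concavity gives $\sum_oZ_0(o)\ell(o)^s<1$. Since $x\mapsto x^s$ is subadditive,
$$\mathbb E[(X^{(p)})^s]=O_s(1)\quad\text{as }p\to0.\tag{9}$$
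It follows that $X^{(p)}\downarrow X$ almost surely as $p\downarrow0$.

**Evidence against a compromised node.** A compromised node has *age* $a$ at time $t$ if its current intrusion began at time $t-a$. This requires $\xi_{t-a}=1$.

**Lemma 3.**

*(i) There are variables $V_{t,a}$, determined by the node's sequences $O^0,O^1$, such that $|Y_t-aD|\le V_{t,a}$ whenever the node has age $a$ at time $t$. For fixed $\Gamma$, $\mathbb E[V_{t,a}]=O(\sqrt L)$ uniformly over $t$ and $a\le\Gamma L$.*

*(ii) Under a responsive strategy, $\varphi\le(1+o(1))pL/D$. Moreover, there is a constant $\Gamma$ such that, at any time, the node is compromised with age above $\Gamma L$ with probability $O(p)$.*

*Proof.* Let $W_j\triangleq\sum_{s=t-a}^{t-a+j-1}\ln\big(\ell(O^1_s)/(1-p)\big)$. At age $a$, (6) gives
$$R_t=e^{W_a}\Big(R_{t-a}+\sum_{j=1}^ae^{-W_j}\Big),$$
and $1\le R_{t-a}\le\bar X_{t-a}$ by (8). We can thus take
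$$V_{t,a}\triangleq|W_a-aD|+\ln\Big(\bar X_{t-a}+\sum_{j=1}^ae^{-W_j}\Big).$$
The first term has mean $O(\sqrt a+ap)$. The second has mean $O(1)$, by (9) with $s=\frac12$ and the bound $\mathbb E[e^{-W_j/2}]\le\rho^j$. This proves (i).

A responsive strategy keeps $R_t\le1/(p(1-\alpha))$. Since $W_a\le Y_t$ at age $a$, and $W_a$ is independent of $\xi_{t-a}$,
$$\mathbb P[\text{age }a]\le p\,\mathbb P[W_a\le L-\ln(1-\alpha)]\le p\min\{1,\ O(p^{-1/2}\rho^a)\}.$$
Choose $\Gamma$ such that $\rho^{\Gamma L}\le\sqrt p$. Ages above $\Gamma L$ then contribute $O(p)$ in total. For fixed $\epsilon>0$, each age between $(1+\epsilon)L/D$ and $\Gamma L$ contributes $o(p)$ uniformly, because $\mathbb E|W_a-aD|=O(\sqrt L)$. Each smaller age contributes at most $p$. Letting $\epsilon\to0$ proves (ii). ∎

**Lemma 4.** *Let $N\ge1$, let $B$ be a set of $d\ge1$ nodes, and let $\gamma\in(0,1]$. If $\lambda=p^{d-\gamma+o(1)}$ and $n=\lceil L/D\rceil+1$, then*
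$$\mathbb E\big[\min\{P_{\mathbf q_n^\circ}(B),\lambda\}\big]\ge(1-o(1))\frac{(\gamma pL/D)^d}{d!}.$$

*Proof.* Since $P_{\mathbf q^\circ_n}(B)$ is the conditional probability of $C_n^\circ=B$, the left side is at least $\mathbb P[C_n^\circ=B,\ P_{\mathbf q_n^\circ}(B)\le\lambda]$.

Fix $\epsilon\in(0,\gamma)$ and consider the vectors $(a_i)_{i\in B}$ of nonnegative integers with $D\sum_ia_i\le(\gamma-\epsilon)L$. Their number is asymptotic to $((\gamma-\epsilon)L/D)^d/d!$.

For each vector, consider the event that $\xi_{i,n-a_i}=1$ for $i\in B$ and that all other $\xi$ up to time $n$ vanish. These events are disjoint, have probability $(1-o(1))p^d$, and are independent of the variables $V$. On each of them, $C_n^\circ=B$ and
$$P_{\mathbf q_n^\circ}(B)\le\Big(\frac p{1-p}\Big)^d\exp\Big(\sum_{i\in B}Y^\circ_{i,n}\Big)\le(1+o(1))\,p^{d-\gamma+\epsilon}\exp\Big(\sum_{i\in B}V_{i,n,a_i}\Big).$$
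By Lemma 3(i), the right side is at most $\lambda$ with probability $1-o(1)$, uniformly over the vectors. Sum over them and let $\epsilon\to0$. ∎

## Appendix E. Proof of Theorem 3

Recovering exactly when $b_{i,t}\ge\frac12$ is responsive for $\alpha=\frac12$ and has $F\le2p\le r$ (Appendix C). The upper bounds below therefore apply to $U^\star(r)$.

### Part (a)

Write $\varphi_{i,t}\triangleq\mathbb P[S_{i,t}=1]$. Apply Lemma 2 to node $i$ alone, with the structure $\{\emptyset\}$, $\lambda=p/(rL)=p^{o(1)}$, and $n=\lceil L/D\rceil+1$. The recovery frequency of this node is at most $Nr$, so the subtracted term is $O(p)$. By Lemma 4 with $d=\gamma=1$, the lower time average of $\varphi_{i,t}$ is at least $(1-o(1))pL/D$.

By Lemma 3(ii), $\varphi_{i,t}\le\varphi\le(1+o(1))pL/D$. For $|B|=m$,
$$\varphi^m-\varphi^{m-1}\sum_{i\in B}(\varphi-\varphi_{i,t})\le\prod_{i\in B}\varphi_{i,t}\le\varphi^m,$$
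so the time average of the product is asymptotic to $(pL/D)^m$. Finally, independence of the nodes gives
$$\mathbb P[|C_t|>f]=\sum_{|B|=m}\prod_{i\in B}\varphi_{i,t}+O(\varphi^{m+1}),$$
which proves (a).

### Part (b)

**Lower bound.** If a fault structure omits an $f$-set, its failure probability is at least $p^f$ by (F2). Otherwise it contains no $m$-set, because an $m$-set and $c-1$ suitable $f$-sets cover all $cf+1$ nodes. Hence
$$u(\mathbf q_n^\circ)\ge\min\Big\{p^f,\ \sum_{|B|=m}P_{\mathbf q_n^\circ}(B)\Big\}.$$
Take $\lambda=p^m/r$, which is at most $p^f$ and equals $p^{m-1+o(1)}$. Then
$$\min\{u(\mathbf q_n^\circ),\lambda\}\ge\sum_{|B|=m}\min\Big\{P_{\mathbf q_n^\circ}(B),\ \lambda\Big/\binom Nm\Big\}.$$
Apply Lemmas 2 and 4 with $d=m$, $\gamma=1$, and $n=\lceil L/D\rceil+1$. The subtracted term is $O(p^mL)$, which is $o((pL)^m)$ because $m\ge2$. This gives the lower bound.

**Upper bound.** Fix $\epsilon\in(0,1)$ and use the switching rule (3). No failure occurs when $|C_t|<f$. The event $|C_t|>m$ has probability $O(\varphi^{m+1})=o(p^m)$. Two cases remain.

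*Case $|C_t|=f$.* A failure requires that the rule has switched and that $M\cap C_t=\emptyset$. By (8), this implies $\prod_{i\in M}\bar X_{i,t}>p^{-1-\epsilon}$. For a fixed set $M$, the latter event has probability $O_\epsilon(p)$, by Markov's inequality and (9) with $s=1/(1+\epsilon)$. It is independent of the states of the other nodes. A union bound over the values of $M$ and $C_t$ gives $O_\epsilon(p\varphi^f)=o((pL)^m)$.

*Case $|C_t|=m$.* Fix $B$ with $|B|=m$, and split the event $C_t=B$ according to the ages $(a_i)_{i\in B}$.

1. Some age is at most $\epsilon L$ or exceeds $\Gamma L$. By Lemma 3(ii) and independence, this has probability $O((\epsilon L+1)p\varphi^{m-1})=(O(\epsilon)+o(1))(pL)^m$.
2. The ages satisfy $D\sum_ia_i\le(1+2\epsilon)L$. Each age vector has probability at most $p^m$, so the total is at most $(1+o(1))((1+2\epsilon)pL/D)^m/m!$.
3. The ages form one of the remaining $O(L^m)$ vectors. Let $\delta=\epsilon\min\{1,D\}/(2m)$. Suppose that $V_{i,t,a_i}\le\delta L$ for all $i\in B$ and $\ln\bar X_{j,t}\le\delta L$ for all $j\notin B$. Then $Y_{i,t}>\delta L\ge Y_{j,t}$ for all such $i,j$, and $\sum_{i\in B}Y_{i,t}>(1+\epsilon)L$. The rule thus switches with $M=B$, and no failure occurs. The supposition is violated with probability $o(1)$, uniformly and independently of the variables $\xi$. These vectors therefore contribute $o((pL)^m)$.

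Summing over $B$ gives
$$U\le(1+O(\epsilon)+o(1))\binom Nm\frac{(pL/D)^m}{m!}.$$
This holds for every fixed $\epsilon$, and hence also when $\epsilon\to0$ slowly enough.

### Part (c)

The function $\Psi$ is continuous and nondecreasing, and $\Psi\ge1$ by (F1). The benching structure is admissible in (4) because $N-1>cf$. If $y_j$ is a largest coordinate of $\mathbf y$, then $y_i\le y_i^{m/(m+1)}y_j^{1/(m+1)}$ for every $i$. Hence
$$\Psi(\mathbf y)\le\sum_{|B|=m,\ j\notin B}\ \prod_{i\in B}y_i\le\sum_{|B'|=m+1}\ \prod_{i\in B'}y_i^{m/(m+1)}\triangleq\bar\Psi(\mathbf y).\tag{10}$$
Let $\mathbf X^{(p)}$ consist of $N$ independent copies of $X^{(p)}$. By (9), $\mathbb E[\bar\Psi(\mathbf X^{(p)})]=O(1)$. Thus $\kappa<\infty$, and dominated convergence gives $\mathbb E[\Psi(\mathbf X^{(p)})]\to\kappa$.

**Upper bound.** For $|B|=m$,
$$P_{\mathbf q_t}(B)=P_{\mathbf q_t}(\emptyset)\Big(\frac p{1-p}\Big)^m\prod_{i\in B}R_{i,t}.\tag{11}$$
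The spare rule therefore satisfies
$$\mathbb P[C_t\notin\mathcal B_t]\le\mathbb P[|C_t|>m]+\Big(\frac p{1-p}\Big)^m\mathbb E\big[\mathbf 1\{C_t=\emptyset\}\Psi(\mathbf R_t)\big].$$
The first term is $O(\varphi^{m+1})=o(p^m)$. By (8), the expectation is at most $\mathbb E[\Psi(\mathbf X^{(p)})]=\kappa+o(1)$. For the benching rule, (10) gives the same bound with $\bar\Psi$ in place of $\Psi$, so $U=O(p^m)$.

**Lower bound.** Fix $n$. Since $\ell$ is bounded, (6) shows that $\mathbf R_n^\circ$ is bounded by a constant depending on $n$. Under $P_{\mathbf q_n^\circ}$, equal votes therefore fail with probability at most $\lambda\triangleq K_np^m$ for some constant $K_n$.

A structure that omits an $f$-set fails with probability at least $p^f$, which exceeds $\lambda$ for small $p$. Every minimizer in $u(\mathbf q_n^\circ)$ thus contains all $f$-sets. By (11),
$$(1-o(1))\,p^m\Psi(\mathbf R_n^\circ)\le u(\mathbf q_n^\circ)\le\lambda.$$
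Since $r\to0$, Lemma 2 gives $U^\star(r)/p^m\ge\mathbb E[\Psi(\mathbf R_n^\circ)]-o(1)$.

With probability tending to one, no intrusion occurs in the first $n$ steps. The bounded vector $\mathbf R_n^\circ$ therefore converges in law to $N$ independent copies of the sum of the first $n$ terms of $X$. Letting $p\to0$ and then $n\to\infty$, monotone convergence gives $\liminf U^\star(r)/p^m\ge\kappa$. ∎

## Appendix F. Proofs of Proposition 1 and Corollary 1

**Proposition 1.** Let $\mathfrak B$ contain only the fixed structure. By (F1), it omits an $m$-set $B$, so $u(\mathbf q)\ge P_{\mathbf q}(B)$. Apply Lemmas 2 and 4 with $d=m$, $\lambda=p^{m-\gamma}$, and $n=\lceil L/D\rceil+1$. The subtracted term is $O(p^mL)=o((pL)^m)$. ∎

**Corollary 1.** Periodic recovery gives $\varphi\le p\Delta\le(p/h)^{1/c}$. Since $1+2\cdot6^{1/c}\le6$, Thm. 1 yields $U\le6^N(p/h)^m$ for the weighted rule.

For equal votes, $U=O(\varphi^m)=O(p^{m/c})$. Conversely, during at least half of the steps, every node was last recovered at least $\Delta/(2N)$ steps earlier. At these steps the nodes are compromised independently, each with probability $\Omega(p^{1/c})$. Hence $U=\Theta(p^{m/c})$.

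Finally, $1/\Delta\le p^{1/3}$ for small $p$, so the last claim follows from Prop. 1. ∎
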